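# The Kernel Trace Distance Is a Sum of Local MMDs: Its Function Space and a Near-Linear Time Algorithm for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel trace distance compares two distributions through the Schatten 1-norm of the difference of their kernel covariance operators. Its test functions are only defined implicitly, and its standard evaluation takes cubic time. We determine this distance up to constant factors, for all pairs of distributions on $\mathbb R^d$ and every kernel whose RKHS is a Sobolev space. It is a weighted sum, over dyadic cubes, of Maximum Mean Discrepancies (MMD) localised to each cube. The formula extends to every Schatten exponent and describes the test functions explicitly. On the unit cube and for smoothness $\gamma$, the distance is equivalent to an MMD exactly when $\gamma>d/2$, has the parametric rate exactly when $\gamma>d/4$, and dominates the Wasserstein-1 distance exactly when $\gamma\le 1/2$. For Matérn kernels in fixed dimension, we deduce an algorithm that computes it to any fixed relative accuracy in near-linear time. We also prove that no formula of this kind holds for the product Laplace kernel.

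## 1 INTRODUCTION

Most properties of an integral probability metric are read off its test functions. These form the unit ball of a reproducing kernel Hilbert space (RKHS) for the Maximum Mean Discrepancy (MMD) of Gretton et al. (2012), and the Lipschitz ball for the Wasserstein distance $W_1$. A larger class discriminates better but needs more samples.

Castellanos, Korba, Mozharovskyi and Janati (2025) asked how far the class can be enlarged before the sample complexity deteriorates with the dimension. To explore this, they introduced the *kernel trace distance* $d_{KT}(\mu,\nu)=\|\Sigma_\mu-\Sigma_\nu\|_1$, where $\Sigma_\mu$ is the kernel covariance operator of $\mu$. They bounded it below by an MMD and above by a transport cost, and computed it in cubic time. Where it lies between these bounds, and whether it can be computed faster, remained open.

The difficulty is cancellation. The Schatten 1-norm of a positive operator is its trace. The spectrum of $\Sigma_\mu-\Sigma_\nu$, by contrast, depends on how $\mu$ and $\nu$ interlace at every location and scale. We show that, for kernels of Matérn type with smoothness $\gamma$, one number per dyadic cube captures this interlacing:

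$$d_{KT}(\mu,\nu)\asymp\sum_{Q}\operatorname{side}(Q)^{\gamma}\;\mathrm{MMD}_Q(\mu-\nu).\tag{1}$$

Here $\mathrm{MMD}_Q$ uses only test functions supported near $Q$. The constants do not depend on the measures, which may be singular.

**Related works.** Spectral theory knows $\Sigma_\mu-\Sigma_\nu$ as a Birman–Schwinger operator with a sign-changing weight. Counting eigenvalues by boxes is classical for weights of one sign (Birman and Solomyak, 1967; Fefferman, 1983; Luecking, 1987), and our proof builds on that idea. Applying such estimates to $|\mu-\nu|$ loses the cancellation. For sign-changing weights, Maz'ya and Verbitsky (2002) characterised boundedness and compactness in the Schrödinger case. Rochberg and Semmes (1989) developed dyadic estimates for the singular values of commutators.

The closest work is one-dimensional. For $d=1$ and $\gamma=1/2$, our operators are essentially those of Aleksandrov, Janson, Peller and Rochberg (2002). They characterised the Schatten classes with exponent $p>1$ and left $p\le1$ open. Langer, Reiffenstein and Woracek (2024) obtained criteria in that range for two-dimensional canonical systems, a class of ordinary differential equations that covers this case. To our knowledge, (1) is the first two-sided trace norm formula for these operators in arbitrary dimension and smoothness. The Gaussian kernel leads instead to Hankel forms on the Fock space, treated by Janson, Peetre and Rochberg (1987).

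The nuclear norm of a dense $n\times n$ matrix can be approximated in time close to $n^2$ (Dereziński and Sidford, 2025). Our algorithm uses spectral windows and deflation, as in Musco et al. (2018), and the trace estimator of Hutchinson (1989). Chen, Gao and Wang (2026) also control the effect of a deflation on the trace norm through its rank. What (1) adds is an explicit list of coordinates to delete, at a total cost that is small relative to the distance.

**Contributions.**

(i) We prove (1), together with its analogue for every Schatten exponent $0<p<\infty$.

(ii) We identify the function space of $d_{KT}$. We find the exact thresholds for equivalence to an MMD, for domination of $W_1$, and for the parametric rate.

(iii) For Matérn kernels in fixed dimension, we compute $d_{KT}$ within a factor $1\pm\varepsilon$ in near-linear time.

**Organisation of the paper.** Section 2 states the main theorem. Sections 3 and 4 give its geometric and statistical consequences, and Section 5 gives the algorithm. Complete proofs are in Appendix A.

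## 2 Kernel Trace Distance and Local MMDs

Let $k$ be a kernel on $\mathbb R^d$, with real RKHS $\mathcal H$ and feature map $\varphi$. Except in Section 3.3, we assume the following.

**Assumption S (Sobolev).** For some $\gamma>0$ and $s=\gamma+d/2$, $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm.

This holds for translation-invariant kernels whose spectral density is comparable to $(1+|\xi|^2)^{-s}$. The main example is the Matérn kernel

$$k(x,y)=\frac1{\Gamma(\gamma)}\int_0^\infty u^{\gamma-1}e^{-u}e^{-|x-y|^2/4u}\,du,\tag{2}$$

which is the Laplace kernel $e^{-|x-y|}$ when $\gamma=1/2$. Other bandwidths are handled by rescaling the data. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $k$ and on any indicated subscript.

### 2.1 Background

**RKHS density operators.** For a finite signed measure $\sigma$, write $\sigma(f)=\int f\,d\sigma$. Following Bach (2022), let $\Sigma_\sigma=\int\varphi(x)\varphi(x)^*d\sigma(x)$. Equivalently,

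$$\langle f,\Sigma_\sigma g\rangle_{\mathcal H}=\sigma(fg).$$

Since $H^s$ is an algebra, this defines a bounded self-adjoint operator for every $\sigma$ in the dual space $\mathcal H^*$.

**Schatten norms.** For a compact operator $A$, $\|A\|_p^p$ is the sum of the $p$-th powers of its singular values, and $\|A\|_\infty$ is its operator norm. With $\sigma=\mu-\nu$, we have $d_{KT}(\mu,\nu)=\|\Sigma_\sigma\|_1$ and $\mathrm{MMD}_k(\mu,\nu)=\|\sigma\|_{\mathcal H^*}$.

### 2.2 Definition

Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$, said to be of level $j$, and let $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$. We write $\ell_Q$ for the side of $Q$, and $aQ$ for the closed concentric cube of side $a\ell_Q$.

**Definition 2.1.** The *local MMD* of $\sigma\in\mathcal H^*$ at $Q\in\mathcal D$, and the *weight* of $Q$, are

$$\mathrm{MMD}_Q(\sigma)=\sup\{\sigma(f):\ \|f\|_{\mathcal H}\le1,\ \operatorname{supp}f\subset3Q\},\qquad \beta_Q=\ell_Q^\gamma\,\mathrm{MMD}_Q(\sigma).$$

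### 2.3 Main theorem

Let $N(t)$ be the number of eigenvalues of $\Sigma_\sigma$ of modulus greater than $t$. Let $T(t)$ be the number of cubes with $\beta_Q>t$.

**Theorem 2.2.** *For every $\sigma\in\mathcal H^*$, the operator $\Sigma_\sigma$ is compact, and for all $t,\eta>0$,*

$$N(Ct)\le C\,T(t),\qquad T(t)\le C_\eta\sum_{i\ge0}2^{\eta i}N(2^it/C).\tag{3}$$

*Consequently, for every $0<p<\infty$,*

$$\|\Sigma_\sigma\|_p^p\asymp_p\sum_{Q\in\mathcal D}\beta_Q^p.\tag{4}$$

*In particular, (1) holds for all probability measures on $\mathbb R^d$.*

*Sketch of proof.* Write $\Sigma_\sigma$ in a wavelet basis, and delete the rows and columns of the cubes with $\beta_Q>t$. The remaining matrix has norm $O(t)$, which gives the first inequality. Conversely, pair the function attaining $\mathrm{MMD}_Q$ with a plateau function of height $\ell_Q^\gamma$. This gives a matrix entry equal to $\beta_Q$, and separated cubes give a diagonal matrix. After a pruning step, nearby cubes of comparable weight have comparable size, so a fixed proportion of them are separated. The full proof is in Appendix A.2.

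**Remark 2.3.** Let $\phi\in L^2(0,1)$ be extended by zero. If $f(0)=g(0)=0$, then

$$\int_0^1\!\!\int_0^1\phi(\max(x,y))f'(x)g'(y)\,dx\,dy=\int\phi\,(fg)'.$$

The boundary condition has codimension one, so we may apply (4) with $d=s=1$ and $\sigma(f)=\int\phi f'$. The operator on $L^2(0,1)$ with kernel $\phi(\max(x,y))$ therefore has finite Schatten $p$-norm if and only if

$$\sum_{I\in\mathcal D}\Big(\ell_I^{1/2}\min_{a\in\mathbb R}\|\phi-a\|_{L^2(3I)}\Big)^p<\infty.$$

For compactly supported symbols, this is a criterion in the range left open by Aleksandrov et al. (2002).

## 3 Discriminative properties

### 3.1 The function space

Castellanos et al. (2025) showed that $d_{KT}$ is the integral probability metric of

$$\mathcal F_1=\{x\mapsto\langle\varphi(x),U\varphi(x)\rangle:\ \|U\|_\infty\le1\}.$$

We can now describe this class without operators.

**Corollary 3.1.** *We have $c\,\mathcal G\subset\mathcal F_1\subset C\,\mathcal G$, where*

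$$\mathcal G=\Big\{\sum_{Q\in\mathcal D}\ell_Q^\gamma f_Q:\ \operatorname{supp}f_Q\subset3Q,\ \|f_Q\|_{\mathcal H}\le1\text{ for every }Q\Big\}.$$

An MMD spends one unit of RKHS norm on the whole space. The trace distance spends one unit on every cube, discounted by $\ell_Q^\gamma$.

An $\ell_1$-sum of Hilbert spaces embeds isometrically into $L_1$. Hence (1) also gives a linear embedding of $d_{KT}$ into $L_1$ with bounded distortion. No such embedding exists for $W_1$ in the plane (Naor and Schechtman, 2007).

### 3.2 Comparison with other distances

**Proposition 3.2.** *For probability measures on $[0,1]^d$:*

*(i) $\mathrm{MMD}_k\lesssim d_{KT}$, and $d_{KT}\asymp\mathrm{MMD}_k$ if $\gamma>d/2$.*

*(ii) If $\gamma\le d/2$, then $d_{KT}$ is not equivalent, up to constant factors, to the MMD of any kernel.*

*(iii) $W_1\lesssim d_{KT}$ if and only if $\gamma\le1/2$.*

Thus smooth Sobolev kernels gain only a constant factor over the MMD. With the Laplace kernel, $d_{KT}$ lies above the Euclidean $W_1$ in every dimension. For the Gaussian kernel, Castellanos et al. (2025) proved the opposite inequality.

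### 3.3 The product Laplace kernel

The particle flows of Castellanos et al. (2025) use the kernel $e^{-\|x-y\|_1}$, which does not satisfy Assumption S when $d\ge2$. Its trace distance contains the nuclear norm of arbitrary matrices.

**Proposition 3.3.** *Let $k(x,y)=e^{-\|x-y\|_1}$ on $[0,1]^2$. For every $n$, there is a linear map $X\mapsto\sigma_X$ from $n\times n$ matrices to measures of total mass zero such that*

$$\|X\|_1\le\|\Sigma_{\sigma_X}\|_1\le5\|X\|_1 .$$

*Consequently, for this kernel, $d_{KT}$ is not equivalent to any sum of MMDs.*

The results of this section are proved in Appendix A.3.

## 4 Statistical Properties

Formula (1) reduces the convergence rate to the usual dyadic computation. Let $\mu_n$ be the empirical measure of $n\ge2$ independent samples from $\mu$.

**Corollary 4.1.** *With the supremum taken over probability measures on $[0,1]^d$,*

$$\sup_\mu\mathbb E\,d_{KT}(\mu,\mu_n)\asymp\begin{cases}n^{-1/2}&\text{if }\gamma>d/4,\\ n^{-1/2}\log n&\text{if }\gamma=d/4,\\ n^{-2\gamma/d}&\text{if }\gamma<d/4.\end{cases}$$

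The curse of dimensionality therefore starts at $d=4\gamma$. The distance has the parametric rate without being equivalent to an MMD precisely when $d/4<\gamma\le d/2$. For comparison, the general bound of Castellanos et al. (2025) gives $n^{-\gamma/(d+2\gamma)}$ at the eigenvalue decay of the uniform law. The proof is in Appendix A.4.

## 5 Computation for discrete measures

We count arithmetic operations, comparisons, rounding and evaluations of elementary functions at unit cost.

**Theorem 5.1.** *Let $k$ be the Matérn kernel (2). Let $\mu,\nu$ be supported on $n$ points of $\mathbb R^d$ at mutual distances at least $\delta\in(0,1]$. Let $0<\varepsilon<1/2$ and $L=\log(n/(\varepsilon\delta))$. There is a randomised algorithm which, in $O(n(L/\varepsilon)^C)$ operations, returns $\hat d$ such that*

$$|\hat d-d_{KT}(\mu,\nu)|\le\varepsilon\,d_{KT}(\mu,\nu)$$

*with probability at least $0.9$.*

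*Sketch of proof.* We compute upper bounds on the weights from the wavelet coefficients of $\mu-\nu$, and replace $\varphi$ by sparse multiscale features. To measure the eigenvalues near a threshold $t$, we delete the features whose cubes have weight much larger than $t$. The remaining matrix has norm at most $t\,\varepsilon^{-C}$, so a polynomial of low degree resolves its spectrum at scale $t$. By (1), all the deletions together change the answer by $O(\varepsilon\,d_{KT})$. The full proof is in Appendix A.5.

The error is relative, so the guarantee remains informative when the two measures nearly coincide. This is the situation near the end of a particle flow, or under the null hypothesis of a two-sample test.

## 6 Conclusion

For Sobolev kernels, the kernel trace distance is equivalent to a multiscale sum of local MMDs. This determines its test functions, its position relative to MMD and $W_1$, and the dimension at which its rate deteriorates. It also gives a near-linear time approximation scheme for Matérn kernels.

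Our constants, including the exponent in Theorem 5.1, depend on $d$ and $\gamma$. We have not optimised them or implemented the algorithm. Dependence on an intrinsic dimension, and fast algorithms for product kernels, remain open.

## A PROOFS

### A.1 Preliminaries

**Classes of cubes.** The set $\mathcal D$ splits into $3^d$ *classes* such that, within a class, two cubes $3Q$ and $3R$ are nested or have disjoint interiors (Lerner and Nazarov, 2019). Indeed, for $d=1$, write $3Q=2^{-j}[i,i+3]$ and assign $Q$ the class $2^ji\bmod3$. At each level, the tripled intervals of a class tile the line. Their endpoints remain endpoints at the next level, since $2^{j+1}\cdot2i\equiv2^ji \pmod 3$. For $d>1$, take products.

**Bumps.** Let $r=\lfloor s\rfloor+1$. A *bump for $Q$* is a $C^r$ function $\theta$, supported in $3Q$, with $|\partial^\alpha\theta|\le\ell_Q^{\gamma-|\alpha|}$ for $|\alpha|\le r$.

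**Lemma A.1.**

*(a) If $f_i\in\mathcal H$ are supported in cubes with disjoint interiors, then $\|\sum_i f_i\|_{\mathcal H}^2\lesssim\sum_i\|f_i\|_{\mathcal H}^2$.*

*(b) If $f\in\mathcal H$ is supported in $3Q$, then $\sup|f|\lesssim\ell_Q^\gamma\|f\|_{\mathcal H}$.*

*(c) If each $\theta_Q$ is a bump for $Q$, then $\|\sum_Qx_Q\theta_Q\|_{\mathcal H}^2\lesssim\sum_Qx_Q^2$.*

*Proof.* (a) Use the Sobolev–Slobodeckij norm. Its square is a sum of integrals of $|\partial^\alpha f(x)|^2$ and, if $s$ is not an integer, of weighted integrals of $|\partial^\alpha f(x)-\partial^\alpha f(y)|^2$. Almost everywhere, at most two of the $f_i$ contribute to each integrand.

(b) Splitting the Fourier inversion integral at $|\xi|=\rho$ gives

$$\sup|f|\le C(\rho\ell_Q)^d\sup|f|+C\rho^{-\gamma}\|f\|_{\mathcal H}.$$

Take $\rho=c/\ell_Q$ with $c$ small.

(c) Let $f_j$ be the part of the sum at level $j$, and $X_j$ the $\ell_2$ norm of its coefficients. The supports at one level have bounded overlap, so

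$$\|\partial^\alpha f_j\|_{L^2}\lesssim2^{j(|\alpha|-s)}X_j\qquad(|\alpha|\le r).\tag{5}$$

By interpolation, $\|f_j\|_{H^u}\lesssim2^{j(u-s)}X_j$ for $0\le u\le r$. With $b=\min(s,r-s)>0$ and $i\le j$,

$$|\langle f_i,f_j\rangle_{H^s}|\le\|f_i\|_{H^{s+b}}\|f_j\|_{H^{s-b}}\lesssim2^{-b(j-i)}X_iX_j.$$

Summing over $i$ and $j$ proves (c). ∎

Let $f_Q$ attain the supremum defining $\mathrm{MMD}_Q(\sigma)$. Test $\sigma$ on finite sums $\sum\mathrm{MMD}_Q(\sigma)f_Q$ over one class of $\mathcal D_j$. Part (a) then gives the first bound below. Part (b) gives the second when $\sigma$ is a measure:

$$\sum_{Q\in\mathcal D_j}\mathrm{MMD}_Q(\sigma)^2\lesssim\|\sigma\|_{\mathcal H^*}^2,\qquad\mathrm{MMD}_Q(\sigma)\lesssim\ell_Q^\gamma\,|\sigma|(3Q).\tag{6}$$

If $\sigma$ is a measure on $[0,1]^d$, only $O(2^{jd})$ cubes of level $j$ contribute. Hence

$$\sum_{Q\in\mathcal D_j}\beta_Q\lesssim\min\big\{2^{j(d/2-\gamma)}\|\sigma\|_{\mathcal H^*},\ 2^{-2\gamma j}|\sigma|(\mathbb R^d)\big\}.\tag{7}$$

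**Wavelets.** We use biorthogonal spline wavelets of sufficiently high order (Cohen, Daubechies and Feauveau, 1992; Cohen, 2003, Chapter 3). They give a Riesz basis $(\psi_a)$ of $\mathcal H$, with coefficient functionals $(\tau_a)$, with the following properties.

- Each index $a$ is attached to a cube $Q_a\in\mathcal D$, and each cube carries between $1$ and $C$ indices.
- The function $\psi_a$ is a piecewise polynomial bump for $Q_a$, which can be evaluated in $O(1)$ operations.
- The functional $\tau_a$ is a measure on $3Q_a$ with density bounded by $C\ell_{Q_a}^{-\gamma-d}$. It has total mass zero if $\ell_{Q_a}<1$.
- For continuous, compactly supported $f$, the series $\sum_a\tau_a(f)\psi_a$, summed level by level, converges uniformly to $f$.

To obtain this indexing, fix a large $j_0$. Attach the wavelets of resolution $2^{-j-j_0}$ to the cubes of $\mathcal D_j$, and the scaling functions of resolution $2^{-j_0}$ to those of $\mathcal D_0$.

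### A.2 Proof of Theorem 2.2

**Lemma A.2.** *Let $\mathcal A\subset\mathcal D$ satisfy $\beta_Q\le t$ for all $Q\in\mathcal A$, and let $\theta_Q,\theta'_Q$ be bumps for $Q$. Then the matrix $[\sigma(\theta_Q\theta'_R)]_{Q,R\in\mathcal A}$ has operator norm at most $Ct$.*

*Proof.* We may assume that $\mathcal A$ is finite. For unit vectors $x,y$, we must bound $\sum x_Qy_R\,\sigma(\theta_Q\theta_R')$. As in a paraproduct decomposition, we treat the terms with $\ell_R\le\ell_Q$. The other terms are handled in the same way, with the roles of $Q$ and $R$ exchanged. We may also restrict $Q$, but not $R$, to one class.

Let $P$ range over the cubes of this class in $\mathcal A$ for which $3P$ is maximal. The cubes $3P$ have disjoint interiors. Put

$$X_P^2=\sum_{3Q\subset3P}x_Q^2,\qquad F_{P,R}=\sum_{3Q\subset3P,\ \ell_Q\ge\ell_R}x_Q\theta_Q,\qquad h_P=\sum_Ry_RF_{P,R}\,\theta'_R.$$

The sum to be bounded is $\sum_P\sigma(h_P)$, and $h_P$ is supported in $3P$.

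At each point, boundedly many bumps per level contribute to $F_{P,R}$. Summing over dyadic lengths $\ell$, and using $\gamma>0$, we get

$$|\partial^\alpha F_{P,R}|\lesssim X_P\sum_{\ell_R\le\ell\le\ell_P}\ell^{\gamma-|\alpha|}\lesssim X_P\,\ell_P^\gamma\,\ell_R^{-|\alpha|}.$$

By the Leibniz rule, $F_{P,R}\theta_R'$ is $CX_P\ell_P^\gamma$ times a bump for $R$. It vanishes unless $\ell_R\le\ell_P$ and $3R\cap3P\ne\emptyset$. Let $Y_P^2$ be the sum of $y_R^2$ over these $R$. Lemma A.1(c) gives $\|h_P\|_{\mathcal H}\lesssim\ell_P^\gamma X_PY_P$, and so

$$|\sigma(h_P)|\lesssim\beta_PX_PY_P\le tX_PY_P.$$

If $R$ contributes to $Y_P$, then $3P\cap9R$ contains a cube of side $3\ell_R$. Comparing volumes, this happens for at most $3^d$ cubes $P$. Thus $\sum Y_P^2\le3^d$ and $\sum X_P^2\le1$, and Cauchy–Schwarz concludes. ∎

**First inequality in (3).** By (6), $\sum\beta_Q^2<\infty$, so $T(t)$ is finite. The map $W:x\mapsto\sum x_a\psi_a$ is an isomorphism from $\ell_2$ onto $\mathcal H$, and $W^*\Sigma_\sigma W=[\sigma(\psi_a\psi_b)]$.

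Set to zero the rows and columns with $\beta_{Q_a}>t$. This is a perturbation of rank at most $CT(t)$. Split the wavelets into $C$ families, each with at most one member per cube. Lemma A.2, applied to each pair of families, shows that the remaining matrix has norm at most $Ct$.

So $\Sigma_\sigma$ is within $Ct$, in operator norm, of an operator of rank at most $CT(t)$. This proves the inequality and, as $t$ is arbitrary, compactness.

**Second inequality in (3).** Fix an integer $\kappa\ge2d/\eta$ and let $K=2^\kappa$. If $\ell_Q\le1/4$, let $Q''$ be the dyadic ancestor of $Q$ of side $4\ell_Q$. Note that $9Q\subset3Q''$. Call $Q$ *good* if $\ell_Q\ge1/2$ or $\beta_{Q''}\le K\beta_Q$. Let $G(t)$ be the number of good cubes with $t<\beta_Q\le2t$. We claim that

$$G(t)\le C_\eta N(t/C).\tag{8}$$

Divide these cubes into two parts: those of side at least $1/2$, and the others. Suppose that $Q,R$ lie in the second part, that $\ell_R\le\ell_Q/2$, and that $5Q\cap5R\neq\emptyset$. Then $3R\subset9Q\subset3Q''$, and therefore

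$$t<\beta_R\le\ell_R^\gamma\,\mathrm{MMD}_{Q''}(\sigma)\le(\ell_R/\ell_Q)^\gamma\,2Kt.$$

Within either part, cubes whose fivefold dilates meet thus have sides within a factor $C_\eta$. So each cube has at most $C_\eta$ such neighbours. Greedy selection in the larger part gives a family $\mathcal B$ of at least $G(t)/C_\eta$ cubes whose dilates $5Q$ are pairwise disjoint.

For $Q\in\mathcal B$, rescale a fixed smooth function to obtain $u_Q$, equal to $\ell_Q^\gamma$ on $3Q$ and supported in $5Q$. By scaling, $\|u_Q\|_{\mathcal H}\lesssim1$. By Lemma A.1(a), the maps

$$U:x\mapsto\sum_{Q\in\mathcal B} x_Qu_Q,\qquad F:x\mapsto\sum_{Q\in\mathcal B} x_Qf_Q$$

have norm at most $C$. The matrix $U^*\Sigma_\sigma F=[\sigma(u_Qf_R)]$ is diagonal, with entries $\beta_Q>t$. Hence $N(t/C)\ge\#\mathcal B$, which proves (8).

Now take any cube with $\beta_Q>t$, and apply $Q\mapsto Q''$ until a good cube is reached. If this takes $m$ steps, that cube has weight greater than $K^mt$. A given cube is reached in $m$ steps from at most $4^{dm}\le2^{\eta\kappa m}$ cubes. Therefore

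$$T(t)\le\sum_{m,l\ge0}2^{\eta\kappa m}\,G(2^{\kappa m+l}t)\le2\sum_{i\ge0}2^{\eta i}G(2^it),$$

and (8) completes the proof of (3).

Finally, take $\eta=p/2$ and integrate (3) against $p\,t^{p-1}dt$. This gives (4). ∎

### A.3 Discriminative properties (proofs of Section 3)

**Proof of Corollary 3.1.** By Lemma A.1(b), the level-$j$ part of a series in $\mathcal G$ is uniformly $O(2^{-2\gamma j})$. Equip functions with the topology of pointwise convergence. Then $\mathcal G$ is a continuous image of a product of weakly compact balls. Likewise, $\mathcal F_1$ is a continuous image of the operator unit ball with the weak operator topology. Both sets are therefore compact and convex.

The continuous linear forms for this topology are the finitely supported measures $\sigma$. The suprema of such a form over $\mathcal G$ and $\mathcal F_1$ are $\sum\beta_Q$ and $\|\Sigma_\sigma\|_1$ respectively. The inclusions follow from (4) and the Hahn–Banach theorem. ∎

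**Proof of Proposition 3.2.** By homogeneity, each comparison is a statement about measures $\sigma$ of total mass zero on $[0,1]^d$.

(i) Fix $u\in\mathcal H$ equal to $1$ on $[0,1]^d$. Then $\sigma(f)=\langle f,\Sigma_\sigma u\rangle$, so $\|\sigma\|_{\mathcal H^*}\lesssim\|\Sigma_\sigma\|_1$. If $\gamma>d/2$, summing the first bound in (7) gives the converse.

(ii) Fix $J\ge2$, and choose one wavelet index $a$ for each cube of $\mathcal D_J$ inside $[1/4,3/4]^d$. Each chosen $\tau_a$ satisfies $\|\Sigma_{\tau_a}\|_1\lesssim1$. Indeed, at a level $j\le J$, boundedly many cubes contribute to (4), each by $O(2^{-j\gamma})$. At a level $j>J$, (7) bounds the contribution by $C2^{-2\gamma j}2^{\gamma J}$.

Let $\sigma=\sum_a\epsilon_a\tau_a$, with arbitrary signs $\epsilon_a$. Let $Q\subset[1/4,3/4]^d$ have level $2\le j\le J$. Testing on $\sum_{Q_a\subset Q}\epsilon_a\psi_a$ gives $\mathrm{MMD}_Q(\sigma)\gtrsim2^{(J-j)d/2}$. If $\gamma\le d/2$, it follows that

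$$\|\Sigma_\sigma\|_1\gtrsim2^{Jd/2}\sum_{j=2}^J2^{j(d/2-\gamma)}\ge(J-1)2^{Jd/2}.$$

If this norm were equivalent to a Hilbertian one, the parallelogram law would give signs for which it is $O(2^{Jd/2})$. This is impossible for large $J$.

(iii) Let $\gamma\le1/2$. After subtracting a constant, a 1-Lipschitz function on $[0,1]^d$ extends to a compactly supported $f$ whose supremum and Lipschitz constant are at most $C$. Then $|\tau_a(f)|\lesssim\ell_{Q_a}^{1-\gamma}\le\ell_{Q_a}^\gamma$, so

$$|\sigma(f)|\le\sum_a|\tau_a(f)|\,|\sigma(\psi_a)|\lesssim\sum_Q\beta_Q.$$

Kantorovich duality gives $W_1\lesssim d_{KT}$.

Let $\gamma>1/2$, and take $\sigma=\sum_a\tau_a$ with the indices chosen in (ii). We have $\|\sigma\|_{\mathcal H^*}\lesssim2^{Jd/2}$ and $|\sigma|(\mathbb R^d)\lesssim2^{J(d+\gamma)}$. By (7),

$$\|\Sigma_\sigma\|_1\lesssim J\,2^{J(d-\min(\gamma,d/2))}.$$

The function $f=2^{J(\gamma-1)}\sum_a\psi_a$ is $C$-Lipschitz, and $\sigma(f)\asymp2^{J(d+\gamma-1)}$. Since $\gamma-1+\min(\gamma,d/2)>0$, the ratio $W_1/d_{KT}$ is unbounded. ∎

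**Proof of Proposition 3.3.** Let $\varphi_1$ be the feature map of $e^{-|x-y|}$ on $\mathbb R$, and let $e=\varphi_1(0)$. For $0<h<1/n$ and $1\le a\le n$, put

$$\sigma_a=\frac{\delta_{ah}-\delta_{(a-1)h}}{\sqrt{2h}},\qquad v_a=\frac{\varphi_1(ah)-\varphi_1((a-1)h)}{\sqrt{2h}},\qquad\sigma_X=\sum_{a,b}X_{ab}\,\sigma_a\otimes\sigma_b.$$

As $h\to0$, the Gram matrix of $(e,v_1,\dots,v_n)$ tends to the identity. Moreover, in trace norm,

$$\Sigma_{\sigma_a}=v_a\varphi_1(ah)^*+\varphi_1((a-1)h)v_a^*=v_ae^*+ev_a^*+o(1).$$

The kernel is a product, so $\Sigma_{\sigma_X}=\sum X_{ab}\Sigma_{\sigma_a}\otimes\Sigma_{\sigma_b}$. Up to $o(1)$, this is the sum of

$$\sum_{a,b} X_{ab}(v_a\otimes v_b)(e\otimes e)^*,\qquad\sum_{a,b} X_{ab}(v_a\otimes e)(e\otimes v_b)^*$$

and their adjoints. Its trace norm therefore tends to $2\|X\|_2+2\|X\|_1$, uniformly over $\|X\|_1=1$. Taking $h$ small gives the two inequalities.

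If $d_{KT}$ were equivalent to a sum of MMDs, these matrix spaces would embed linearly into $L_1$ with distortion bounded in $n$. But the least such distortion tends to infinity with $n$ (Pisier, 1978). ∎

### A.4 Statistical properties (proof of Section 4)

Let $\Pi_Q$ be the orthogonal projection of $\mathcal H$ onto the functions supported in $3Q$. Then $\mathrm{MMD}_Q(\mu_n-\mu)$ is the norm of a centred empirical mean of the vectors $\Pi_Q\varphi(X_i)$. By Lemma A.1(b), $\|\Pi_Q\varphi(x)\|\lesssim\ell_Q^\gamma\mathbf 1_{3Q}(x)$. Hence $\mathbb E\beta_Q\lesssim\ell_Q^{2\gamma}\sqrt{\mu(3Q)/n}$. Cauchy–Schwarz and the second bound in (7) give

$$\mathbb E\,d_{KT}(\mu,\mu_n)\lesssim\sum_{j\ge0}2^{-2\gamma j}\min\{1,\sqrt{2^{jd}/n}\},$$

which has the stated order.

For the lower bound, let $\mu$ be uniform and let $Q\subset[0,1]^d$ satisfy $n\ell_Q^d\ge1$. Rescale a fixed nonzero smooth function of integral zero to a bump $\theta_Q$ supported in $Q$. The variable $Z=(\mu_n-\mu)(\theta_Q)$ satisfies $\mathbb EZ^2\asymp\ell_Q^{2\gamma+d}/n$ and $\mathbb EZ^4\lesssim(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\gtrsim(\mathbb EZ^2)^{1/2}$. Summing over these cubes,

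$$\mathbb E\,d_{KT}(\mu,\mu_n)\gtrsim n^{-1/2}\sum_{2^{jd}\le n}2^{j(d/2-2\gamma)}.$$

This matches the upper bound in all three cases. ∎

### A.5 Computation (proof of Section 5)

The first lemma bounds the weights by computable quantities.

**Lemma A.3.** *Let $E_P=\big(\sum_{Q_a\subset P}\sigma(\psi_a)^2\big)^{1/2}$. Then $E_P\lesssim\mathrm{MMD}_P(\sigma)$, and*

$$\beta_Q\lesssim\ell_Q^\gamma\sum_{\ell_P\ge\ell_Q,\ 3P\cap3Q\ne\emptyset}(\ell_Q/\ell_P)^{\gamma+d}E_P.\tag{9}$$

*For arbitrary nonnegative numbers $E_P$, the right side of (9), summed over $Q$, is at most $C\sum_P\ell_P^\gamma E_P$.*

*Proof.* For the first claim, test $\sigma$ on $\sum_{Q_a\subset P}\sigma(\psi_a)\psi_a$.

For (9), let $f$ be a unit vector supported in $3Q$, and write $\sigma(f)=\sum_a\tau_a(f)\sigma(\psi_a)$. Only indices with $3Q_a\cap3Q\neq\emptyset$ contribute. By Cauchy–Schwarz, those with $\ell_{Q_a}\le\ell_Q$ are covered by the terms with $\ell_P=\ell_Q$. For the others, Lemma A.1(b) gives $|\tau_a(f)|\lesssim(\ell_Q/\ell_{Q_a})^{\gamma+d}$, and $|\sigma(\psi_a)|\le E_{Q_a}$.

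For the last claim, a cube $P$ occurs for $O((\ell_P/\ell)^d)$ cubes $Q$ of side $\ell$, and $\sum_{\ell\le\ell_P}\ell^\gamma(\ell/\ell_P)^\gamma\lesssim\ell_P^\gamma$. ∎

The second lemma constructs sparse features that approximate the kernel with relative accuracy.

**Lemma A.4.** *Let $k$ be the kernel (2) and $0<\varepsilon<1/2$. There are an integer $m\le C\varepsilon^{-C}$ and an explicit family $(\theta_e)$ in $\mathcal H$ such that*

$$\Big\|\sum_e\theta_e\theta_e^*-I\Big\|_\infty\le\varepsilon.$$

*Each $\theta_e$ is a sum of at most $m$ bumps for cubes of a single level, and each cube is used at most $m$ times in total.*

*Proof.* For $h>0$ and $z\in\mathbb R^d$, put

$$g_{h,z}(x)=c_0h^\gamma e^{-h^2/2}e^{-|x-z|^2/2h^2},\qquad c_0^2=\frac{2\pi^{-d/2}}{\Gamma(\gamma)},\qquad d\omega=\frac{dz\,dh}{h^{d+1}}.$$

A Gaussian integral and (2) give $k(x,y)=\int g_{h,z}(x)g_{h,z}(y)\,d\omega$. Hence the map $S:L^2(\omega)\to\mathcal H$, $S\xi=\int\xi(h,z)g_{h,z}\,d\omega$, satisfies $SS^*=I$.

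Suppose that a family $(v_{h,z})$ satisfies

$$|\partial^\alpha v_{h,z}(x)|\le\eta\,h^{\gamma-|\alpha|}e^{-h}e^{-|x-z|/h}\qquad(|\alpha|\le r).\tag{10}$$

Then the corresponding map $L^2(\omega)\to\mathcal H$ has norm $O(\eta)$. To see this, let $f_j$ be the contribution of $2^{-j-1}<h\le2^{-j}$, and $X_j$ the norm of $\xi$ on that region. Young's inequality gives (5) with the extra factor $\eta\exp(-2^{-j-1})$. The terms with $j\ge0$ are summed as in Lemma A.1(c), and those with $j<0$ by the triangle inequality.

Fix an integer $q\ge2$. For each $j\in\mathbb Z$, split $(2^{-j-1},2^{-j}]$ into $q$ equal intervals and $\mathbb R^d$ into cubes of side $2^{-j}/q$. The products form cells $e$, with centres $(h_e,z_e)$. Let $\chi$ be a piecewise polynomial $C^r$ function, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. Define

$$\tilde g_e(x)=g_{h_e,z_e}(x)\,\chi\Big(\frac{x-z_e}{qh_e}\Big)\mathbf 1_{\{h_e\le q\}}.$$

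For $(h,z)\in e$, the difference $v_{h,z}=g_{h,z}-\tilde g_e$ satisfies (10) with $\eta=C/q$. Indeed, $\partial^\alpha g_{h,z}$ and its images under $h\partial_h$ and $h\nabla_z$ are bounded by

$$Ch^{\gamma-|\alpha|}e^{-h^2/4}e^{-|x-z|^2/4h^2}.$$

Within a cell the parameters vary by $O(h/q)$, so the mean value theorem controls the move to the centre. The two truncations act only where $|x-z_e|/h_e\ge q$ or $h_e>q$, and there the Gaussian factors supply a factor $C/q$.

The map $\tilde S$ built from the $\tilde g_e$ is therefore within $C/q$ of $S$. With $\theta_e=\omega(e)^{1/2}\tilde g_e$, we have $\tilde S\tilde S^*=\sum_e\theta_e\theta_e^*$. Take $q=\lceil C/\varepsilon\rceil$.

Finally, cut each $\theta_e$ by a smooth partition of unity subordinate to the cubes $3Q$ of level $\max(j,0)$. This writes it as a sum of $q^{O(1)}$ bumps, and uses each cube $q^{O(1)}$ times. ∎

**Proof of Theorem 5.1.** If $\mu=\nu$, return $0$. Otherwise, rescale $\mu-\nu$ to $\sigma=\sum_lw_l\delta_{x_l}$ with $\sum|w_l|=1$, and let $D=\|\Sigma_\sigma\|_1$. Evaluate the quadratic form on a smooth function of height $\delta^\gamma$ and radius $\delta/2$, centred at the atom with the largest $|w_l|$. This function has norm $O(1)$, so

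$$D\ge D_0:=c\,\delta^{2\gamma}/n.$$

Take $m$ from Lemma A.4, and $J=O(L)$ such that $m2^{-\gamma J}\le\varepsilon D_0$. It suffices to estimate $D$ within $O(\varepsilon D)$, and then to replace $\varepsilon$ by $\varepsilon/C$.

*Step 1: weights.* For $P$ of level at most $J$, define $\tilde E_P$ by keeping only the levels up to $J$ in $E_P$, and then adding $2^{-\gamma J}|\sigma|(3P)$. The omitted coefficients have $\ell_1$ norm $O(2^{-\gamma J}|\sigma|(3P))$, so $E_P\lesssim\tilde E_P$.

For $Q$ of level at most $J$, set $b_Q=0$ if $3Q$ contains no atom. Otherwise, let $b_Q$ be the right side of (9), with $\tilde E$ in place of $E$. Lemma A.3 and Theorem 2.2 give

$$\beta_Q\lesssim b_Q,\qquad\sum_Qb_Q\lesssim\sum_P\beta_P+2^{-\gamma J}\lesssim D.\tag{11}$$

Each atom affects $O(1)$ cubes and wavelets per level. So all the nonzero $b_Q$ are computed in $nL^{O(1)}$ operations.

*Step 2: a matrix with fast products.* By Lemma A.4, the infinite matrix $[\sigma(\theta_e\theta_{e'})]$ has trace norm between $(1-\varepsilon)D$ and $(1+\varepsilon)D$.

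The vector $(\theta_e(x))_e$ has squared norm at most $2$. It has $O(m)$ nonzero entries per level, and its part beyond level $J$ has norm $O(m2^{-\gamma J})$. Let $\Phi(x)$ be its part up to level $J$, and put

$$M=\sum_lw_l\Phi(x_l)\Phi(x_l)^{\top}.$$

Then $\big|\|M\|_1-D\big|\lesssim\varepsilon D$, $\|M\|_\infty\le2$ and $\operatorname{rank}M\le n$. We store only the $O(nmJ)$ nonzero entries of the vectors $\Phi(x_l)$. Multiplying a vector by $M$, or by a principal submatrix of $M$, then takes $O(nmJ)$ operations.

*Step 3: deflation.* Let $\mathcal I$ be the set of the $O(L)$ integers $i$ with $\varepsilon D_0/n\le2^i\le2$, and let

$$f_i(x)=\min(|x|,2^{i+1})-\min(|x|,2^i).$$

By telescoping, $\sum_{i\in\mathcal I}\operatorname{Tr}f_i(M)$ is within $2\varepsilon D_0$ of $\|M\|_1$.

Obtain $M_i$ from $M$ by setting to zero the rows and columns of those $\theta_e$ that use a cube with $b_Q>2^im/\varepsilon$. The remaining features are sums of at most $m$ bumps. These bumps split into $m$ families with at most one bump per cube. Lemma A.2 and (11) therefore give

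$$\|M_i\|_\infty\le B\,2^i,\qquad B=Cm^3/\varepsilon.$$

For a symmetric matrix, $\operatorname{Tr}f_i$ is the integral, over $2^i\le t\le2^{i+1}$, of the number of singular values above $t$. A perturbation changes that number by at most its rank. Using (11) again,

$$\sum_{i\in\mathcal I}|\operatorname{Tr}f_i(M)-\operatorname{Tr}f_i(M_i)|\le\sum_i2^i\cdot2m\,\#\{Q:b_Q>2^im/\varepsilon\}\le4\varepsilon\sum_Qb_Q\lesssim\varepsilon D.$$

*Step 4: trace estimation.* Let $\eta=\varepsilon/|\mathcal I|$. The function $f_0(x)/x$, extended by $0$ at the origin, is 1-Lipschitz. Its Bernstein polynomial of degree $O(B^2/\eta^2)$ on $[-B,B]$ approximates it within $\eta$. Multiplying by $x$ gives a polynomial $p$ with $|p(x)-f_0(x)|\le\eta|x|$ on $[-B,B]$. Set

$$A=\sum_{i\in\mathcal I}2^i\,p(M_i/2^i).$$

Since $f_i(x)=2^if_0(x/2^i)$ and $\|M_i\|_1\le\|M\|_1$,

$$\Big|\operatorname{Tr}A-\sum_{i\in\mathcal I}\operatorname{Tr}f_i(M_i)\Big|\le\varepsilon\|M\|_1,\qquad\|A\|_2\le2|\mathcal I|\,\|M\|_1.$$

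Together with Steps 2 and 3, this gives $|\operatorname{Tr}A-D|\lesssim\varepsilon D$.

If $\xi$ is a vector of independent random signs, then $\xi^\top A\xi$ has mean $\operatorname{Tr}A$ and variance at most $2\|A\|_2^2$. By Chebyshev's inequality, the average of $O(|\mathcal I|^2/\varepsilon^2)$ independent copies is within $O(\varepsilon D)$ of $D$ with probability at least $0.9$. Each copy needs $O(|\mathcal I|B^2/\eta^2)$ matrix–vector products, each of cost $O(nmJ)$. The total is $O(n(L/\varepsilon)^C)$ operations. ∎
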